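# The Metric Generalized Minimum Spanning Tree Problem: A $(2\rho-1+\varepsilon)$-Approximation for Large Cluster Bounds $\rho$ and Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies the approximability of the Generalized Minimum Spanning Tree Problem (GMSTP), in which a cheapest tree must contain exactly one vertex of every cluster. For metric costs and clusters of at most $\rho$ vertices, the best ratio known to us is $2\rho$. We show that, for every $\rho$ above a very large absolute constant, a randomized polynomial algorithm attains expected ratio $2\rho-1+\varepsilon$. We also show that, under the Unique Games Conjecture, ratio $2\rho-1-\varepsilon$ is NP-hard for every $\rho\ge2$. The two bounds therefore meet for all sufficiently large $\rho$, and differ by less than one for the other values. They meet for every $\rho\ge 2$ when the costs are induced by a spanning tree. The generalized subtour elimination formulation is shown, unconditionally, to have integrality gap at least $2\rho-1$.

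**Key words:** generalized minimum spanning tree problem, network design, approximation algorithm, hardness of approximation, integrality gap, cost sharing.

## 1 Introduction

This article examines how closely the *Generalized Minimum Spanning Tree Problem* (GMSTP) can be approximated. A set $V$ of $n$ vertices is partitioned into clusters $V_k$, $k\in K$, each of at most $\rho$ vertices. Every pair $u,v$ has a cost $c_{uv}\ge0$. We assume throughout that the costs are *metric*, that is, symmetric and subject to the triangle inequality. A *transversal* is a set $S$ with exactly one vertex in each cluster, and $\operatorname{mst}(S)$ is the cost of a minimum spanning tree on $S$. The problem asks for the least value OPT of $\operatorname{mst}(S)$.

The GMSTP is due to Myung, Lee and Tcha [9], and models the choice of one gateway in each of several local networks. Feremans, Labbé and Laporte [5] study its polytope and obtain lower bounds that are nearly exact on their test instances. Their work raises the question of how accurate an efficiently computable bound can be in the worst case.

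The guarantee quoted in [5] is the ratio $2\rho$ of Pop, Still and Kern [11], obtained by rounding a linear program in the manner of Slavík [12]. We know of no later improvement in terms of $\rho$. In the other direction, an immediate reduction from hypergraph vertex cover excludes ratios below $\rho$. This holds under the Unique Games Conjecture (UGC) by Khot and Regev [8], and unless P = NP for $\rho\ge4$ by Karthik and Minzer [7]. Guarantees in terms of $|K|$ follow from algorithms for the Group Steiner Tree Problem (see Belgi and Nutov [3]). Our results are as follows.

**Theorem 1.** *Let $\rho\ge2$, $\varepsilon>0$ and $\rho_0=2^{1627}$. Consider metric instances with clusters of at most $\rho$ vertices.*

1. *A randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds a solution of expected cost at most $(2\rho-\min\{1,\rho/\rho_0\}+\varepsilon)\,\mathrm{OPT}$. For $\rho\ge\rho_0$ the ratio is $2\rho-1+\varepsilon$.*
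2. *Under the UGC, for fixed $\rho$ and $\varepsilon$, it is NP-hard to approximate OPT within $2\rho-1-\varepsilon$. This holds even if the costs are path lengths in a spanning tree of $V$.*
3. *For such tree costs, a deterministic polynomial algorithm has ratio $2\rho-1$.*
4. *The integrality gap of the formulation of [5] is at least $2\rho-1$.*

Under the UGC and NP $\not\subseteq$ BPP, the approximation threshold is thus exactly $2\rho-1$ for every $\rho\ge\rho_0$. A proof of the UGC has been announced in [10]; we keep the hypothesis explicit. The constant $\rho_0$ has no practical meaning, and we do not determine the threshold for general metrics when $\rho<\rho_0$.

Several ingredients are classical. The basic accounting is a moat argument (see Goemans and Williamson [6]). The principle that either extra vertices are profitable or the factor two is not tight appears, for Steiner trees, in Zelikovsky [13] and in Byrka, Grandoni and Traub [4]. Our outer loop adapts the pricing method of Bar-Yehuda and Even [2], and our inner loop uses online gradient steps (Zinkevich [14]). The difficulty specific to the GMSTP is that inserting a useful vertex expels another vertex of its cluster.

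Section 2 gives the lower bounds and treats tree costs. Section 3 defines and analyzes a cost sharing rule. Section 4 builds the algorithm on this rule, and Section 5 concludes.

## 2 Model and lower bounds

### 2.1 Formulation

For a vector $a$, write $a(W)=\sum_{i\in W}a_i$. Let $E$ be the set of pairs joining different clusters, and $E(W)$ the set of those inside $W$. The linear relaxation of the formulation of [5] minimizes $\sum_{e\in E}c_ex_e$ over $0\le x,y\le1$, subject to

$$y(V_k)=1\quad(k\in K),\qquad x(E)=|K|-1,\qquad x(E(W))\le y(W)-1\quad(W\text{ containing a cluster}).\tag{1}$$

Its *integrality gap* is the supremum of the ratio of OPT to its value.

### 2.2 A family of hard instances

Let $H$ be a $\rho$-uniform hypergraph on a set $U$, with vertex weights $\omega_u\ge0$ of sum 1, and let $m$ be a positive integer. Start with a root $r$. For every $u\in U$ and $i\in\{1,\dots,\rho\}$, build a star whose centre $o_{ui}$ is joined to $r$ and to $m$ *sites* $(u,i,1),\dots,(u,i,m)$. All $m+1$ edges of this star have length $\omega_u$. The clusters are:

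- the set $\{r\}$;
- for every $u$, the set $\{o_{u1},\dots,o_{u\rho}\}$;
- for every hyperedge $e$ and all $i,j$, a set of $\rho$ new vertices, one located at each site $(u,i,j)$ with $u\in e$.

Costs are distances between locations. Omit the sites without vertices, and join the vertices at each other site by a path of cost zero. The costs are then path lengths in a spanning tree $T_0$ of $V$, and $c(T_0)\le\rho(m+1)$.

**Lemma 1.** *If every vertex cover of $H$ has weight at least $1-\beta$, then $\mathrm{OPT}\ge m(2\rho-1-2\rho\beta)$.*

*Proof.* Root a feasible tree at $r$, and call a site *occupied* if the tree has a vertex there. At an occupied site $(u,i,j)$, some vertex has its parent elsewhere. The edge to that parent costs at least $\omega_u$, and at least $2\omega_u$ if $o_{ui}$ is not selected. For each $u$ exactly one centre is selected, so these bounds would add up to $m(2\rho-1)$ if all sites were occupied. For fixed $i$ and $j$, the occupied sites form a vertex cover of $H$. The unoccupied sites therefore reduce the sum by at most $2\rho m\beta$. □

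We use the following theorem of Bansal and Khot [1]. *Under the UGC, for every $\rho\ge2$ and $\beta>0$, it is NP-hard to distinguish between two cases for $H$:*

- *(a) $U$ has a partition $U_0,U_1,\dots,U_\rho$ such that $\omega(U_0)\le\beta$ and every hyperedge has at most one vertex in each of $U_1,\dots,U_\rho$;*
- *(b) every vertex cover has weight at least $1-\beta$.*

**Proposition 1 (Hardness).** *Part 2 of Theorem 1 holds.*

*Proof.* In case (a), each set $U_i\cup U_0$ with $i\ge1$ is a vertex cover. Select $o_{ui}$ for $u\in U_i$, $i\ge1$, and any centre for $u\in U_0$. In the cluster of $(e,i,j)$, select the vertex of some $u\in e\cap(U_i\cup U_0)$.

For $u\notin U_0$, the selected vertices associated with $u$ lie in one star, whose centre is selected. They can be joined to $r$ at cost at most $(m+1)\omega_u$. For $u\in U_0$, join each location used directly to $r$, at total cost at most $(2\rho m+1)\omega_u$. Hence
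$$\mathrm{OPT}\le m+1+(2\rho m+1)\beta.$$
In case (b), Lemma 1 applies. The ratio of the two bounds exceeds $2\rho-1-\varepsilon$ for large $m$ and small $\beta$. □

**Proposition 2 (Integrality gap).** *Part 4 of Theorem 1 holds.*

*Proof.* Set $y_r=1$ and $y_v=1/\rho$ for $v\ne r$. Set $x_e=1/\rho$ on the edges of $T_0$, all of which join different clusters, and $x_e=0$ elsewhere. The equations in (1) hold because $n-1=\rho(|K|-1)$.

If $r\in W$, then $x(E(W))\le(|W|-1)/\rho=y(W)-1$. If $r\notin W$ and $W$ contains a cluster, then $W$ meets at least $\rho$ components of $T_0-r$. In this case $x(E(W))\le(|W|-\rho)/\rho=y(W)-1$.

The relaxation thus has value at most $m+1$. Take for $H$ the complete $\rho$-uniform hypergraph with equal weights, apply Lemma 1 with $\beta=\rho/|U|$, and let $m$ and $|U|$ grow. □

### 2.3 Costs induced by a tree

**Proposition 3.** *Part 3 of Theorem 1 holds.*

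*Proof.* Let $T_0$ induce the costs. By enumeration, assume that a vertex $r$ of an optimal solution is known, and root $T_0$ there. Minimize $\sum_{e\in T_0}c_ex_e$ over $x,y\ge0$, subject to $y(V_k)=1$ for all $k$, and to $x_e\ge y_v$ whenever $e$ is on the path from $r$ to $v$. The value is at most OPT. The paths from $r$ to the vertices with $y_v\ge1/\rho$ form a subtree $T$ that meets every cluster and costs at most $\rho\,\mathrm{OPT}$.

Let $w_v$ be the total cost of the edges from $v$ to its children in $T$. In each cluster select a vertex of $T$ maximizing $w_v$. The resulting transversal $S$ has $w(S)\ge c(T)/\rho$.

Split $T$ at the vertices of $S$ into subtrees in which these vertices occur only as leaves. Traverse each subtree from its highest vertex, using every edge at most twice. If the highest vertex is in $S$, its unique edge is needed only once. Shortcutting the walks gives
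$$\operatorname{mst}(S)\le2c(T)-w(S)\le(2\rho-1)\,\mathrm{OPT}.\qquad\square$$

## 3 Cost sharing analysis

In a general metric no suitable tree $T$ is available. We shall instead fix a transversal $C$, modify it at random, and share the cost of the result among the vertices of $C$. The aim is that the members of $C$ on any tree $T$ through a fixed root pay at most about $(2-1/\rho)c(T)$. A vertex from outside $C$ has its own connection cost, which it must recover from the vertices that it helps.

In this section $\{r\}$ is a cluster and $\Delta=\max_vc_{rv}$. The vertices of $C$ are called *defaults*, and
$$d_v=\min_{t\in C}c_{vt}\le\Delta.$$
All ties are broken by a fixed numbering. For a *level* $\tau\ge0$, let $G_\tau(S)$ be the graph on $S$ whose edges are the pairs of cost at most $\tau$, and let $n_\tau(S)$ be its number of components. By Kruskal's algorithm,
$$\operatorname{mst}(S)=\int_0^\infty(n_\tau(S)-1)\,d\tau.\tag{2}$$

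### 3.1 Definition of the shares

**Definition 1.** *Let $S$ be a transversal and $v\in V_k\setminus C$. A vertex $a\in S\setminus V_k$ is a* private neighbour *of $v$ if, for $\tau=c_{va}+d_v/2$, it is the vertex nearest to $v$ in its component of $G_\tau(S\setminus V_k)$. The set of private neighbours is denoted by $N_v(S)$.*

A private neighbour is also nearest to $v$ in its component at every lower level. The set $N_v(S)$ does not depend on which vertex of $V_k$ belongs to $S$.

Fix a transversal $S$, a set $B\subseteq S\setminus C$ and a linear order $\prec$ on $V$. Put $\lambda_v=d_v/2$ for $v\in B$, and $\lambda_v=0$ otherwise.

The *blocks* of $G_\tau(S)$ are its bridges and its maximal 2-connected subgraphs. Linking each vertex to the blocks containing it gives a forest $F_\tau$. A vertex $v\in B$ *cuts off* $a$ at level $\tau$ if
$$a\in N_v(S),\qquad v\prec a,\qquad c_{va}\le\tau<c_{va}+d_v/2.$$
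The corresponding *cut* deletes from $F_\tau$ the link between $v$ and the block containing the edge $va$. Let $g_v(\tau)$ be the number of vertices cut off by $v$ at level $\tau$, with $g_v=0$ for $v\notin B$.

For $X\subseteq V$, perform the cuts of the vertices outside $X$. The components of the remaining forest induce a partition $\Pi^X_\tau$ of $S$. Write $\Pi_\tau=\Pi_\tau^\emptyset$. Let $\lambda^X$ equal zero on $X$ and $\lambda$ elsewhere.

**Lemma 2.**

1. $|\Pi^X_\tau|=n_\tau(S)+\sum_{v\notin X}g_v(\tau)$.
2. *If $a,b\in S$ and $c_{ab}+\lambda^X_a+\lambda^X_b\le\tau$, then $a$ and $b$ lie in the same part of $\Pi_\tau^X$.*

*Proof.* Two edges $va$ and $vb$ lie in the same block exactly when $a$ and $b$ lie in the same component of $G_\tau(S\setminus\{v\})$. If $v$ cuts off $a$, then $a$ is the vertex of that component nearest to $v$. Distinct cuts therefore delete distinct links, and each adds one component to the forest. Every block keeps the link to its $\prec$-largest vertex, so every component contains a vertex of $S$. This proves 1.

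If a cut deletes the link from $v$ to a block, every edge $vb$ of that block has $c_{vb}>\tau-\lambda_v$. Under the hypothesis of 2, with $a\neq b$, the block containing $ab$ thus keeps its links to both $a$ and $b$. □

Every part $Q$ of $\Pi_\tau$ not containing $r$ receives a *payer*. If there are $t\in C$ and $a\in Q$ with
$$\lambda_a+2c_{ta}\le\tau/2,\tag{3}$$
the payer is such a default $t$, which need not belong to $S$. Otherwise the payer is a vertex of $Q$. Let $\pi_v$ be the integral over $\tau$ of the number of parts paid for by $v$. The *share* of $v$ is
$$\alpha_v=\pi_v-\int_0^\infty g_v(\tau)\,d\tau.$$
The construction changes at polynomially many levels, so the shares can be computed in polynomial time.

**Lemma 3.**

1. $\alpha(V)=\operatorname{mst}(S)$.
2. *If $t\in C$, then $0\le\alpha_t\le3\Delta$. If $v\notin C\cup S$, then $\alpha_v=0$.*
3. *If $v\in S\setminus C$, then $0\le\pi_v\le5d_v$ and $\alpha_v=\pi_v-\lambda_v\,|\{a\in N_v(S):v\prec a\}|$.*

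*Proof.* Statement 1 follows from (2) and Lemma 2-1. If a payer $v\in Q$ is chosen because (3) fails, then $\tau<2\lambda_v+4d_v\le5d_v$. In particular $v\notin C$. This gives 3. By (3) and Lemma 2-2, a default pays for at most one part at each level. Since all costs are at most $2\Delta$, there is a single part when $\tau\ge3\Delta$. This gives 2. □

### 3.2 Charging the shares to a tree

Let $T$ be a tree with at least one edge and with vertex set $X\ni r$. Root it at $r$. Split vertices into copies joined by very short edges, and slightly lengthen the edges of cost zero. This gives a rooted tree $\mathcal T$ with the following properties:

- All edges have positive length. The root has one child, and every node has at most two.
- Each node $z$ is a copy of a vertex $\varphi(z)\in X$, and each vertex of $X$ has a copy. The root is a copy of $r$, and the childless nodes are copies of leaves of $T$.
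- Each edge $zz'$ has length at least $c_{\varphi(z)\varphi(z')}$.
- The total length $L$ is as close to $c(T)$ as we wish.

We regard the edges as segments. Write $|\xi\xi'|$ for the distance between two points of $\mathcal T$, and $|P|$ for the length of a path. For a point $\xi$ of the edge $zz'$ and $a\in V$, put
$$c(\xi,a)=\min\{|\xi z|+c_{\varphi(z)a},\ |\xi z'|+c_{\varphi(z')a}\},\qquad D(\xi)=\min_{a\in S}\bigl(c(\xi,a)+\lambda_a^X\bigr).$$
Then $c(z,a)=c_{\varphi(z)a}$ at every node, and $c_{ab}\le c(\xi,a)+c(\xi,b)$. The function $D$ is continuous and piecewise linear with slopes $\pm1$. It vanishes at every copy of a vertex of $S$.

Fix $\tau$. Assign each point with $D(\xi)\le\tau/2$ to the part of $\Pi^X_\tau$ containing a vertex $a$ with $c(\xi,a)+\lambda^X_a\le\tau/2$. By Lemma 2-2 this part is unique. The sets assigned to different parts are closed and disjoint. Hence each connected component of $\{D\le\tau/2\}$ is assigned to a single part.

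Consider a part $Q\not\ni r$ of $\Pi^X_\tau$ that contains a part of $\Pi_\tau$ whose payer is in $X$. Choose a copy of one such payer. By the definition of payers, this node is assigned to $Q$. Its component of $\{D\le\tau/2\}$ avoids the root, so the highest point $\xi$ of that component satisfies $D(\xi)=\tau/2$. We say that $\xi$ is *charged* at level $\tau$.

Points that are never charged are *idle*. The charged points form a finite union of intervals and points. Let $\iota(P)$ denote the idle length of a set $P\subseteq\mathcal T$.

**Lemma 4 (Charging).**

1. $\alpha(X)\le2L-2\iota(\mathcal T)$.
2. *A downward path $P$ from $\xi$ to $\xi'$ satisfies $D(\xi)-D(\xi')\ge|P|-2\iota(P)$. In particular, $2\iota(P)\ge|P|$ if $D(\xi)=0$.*
3. *Let $B=\emptyset$. Distinct points charged at level $\tau$ have their nearest vertices of $S$ in distinct components of $G_\tau(S)$. Every charged point $\xi$ has a descendant $\xi'$, possibly itself, with $D(\xi')\le D(\xi)/2$.*

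*Proof.* The partition $\Pi_\tau$ refines $\Pi_\tau^X$ and has $\sum_{v\in X}g_v(\tau)$ more parts. The number of parts paid for by $X$ is therefore at most this sum plus the number of points charged at level $\tau$. A point $\xi$ can be charged only at level $2D(\xi)$, and $D$ has slopes $\pm1$. Integration over $\tau$ bounds $\alpha(X)$ by twice the charged length, which proves 1.

If $D$ increases along an interval in the downward direction, no interior point of the interval is the highest point of a component as above. The interior is therefore idle, which proves 2.

If $B=\emptyset$, the parts are the components of $G_\tau(S)$. The chosen copy of the payer is a descendant of the charged point. There $D\le\tau/4$ by (3), or $D=0$ if the payer is in $S$. This proves 3. □

### 3.3 Vertices with few private neighbours

Assume now that all leaves of $T$ are defaults. A node with two children is *branching*. Decompose $\mathcal T$ into downward paths ending at leaves, as follows. The path $P_0$ starts at the root. At each branching node $z$, the arriving path continues towards a farthest leaf below $z$, and a new path $P_z$ starts along the other edge. Put $h_z=|P_z|$. Then
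$$L=|P_0|+\sum_zh_z,\qquad d_{\varphi(z)}\le h_z.\tag{4}$$

Suppose that some vertices of $S$ are designated as *drawn*. A path $P_z$ is *free* if $\varphi(z)$ is not drawn, and $P_0$ is always free. Let $I$ be the total idle length of the free paths. Lemma 4-2 applies with $D(\xi)=0$ to $P_0$ and to the paths that are not free. With Lemma 4-1, this gives
$$\alpha(X)\le2L-\tfrac12|P_0|-\sum_{\varphi(z)\text{ drawn}}h_z-I.\tag{5}$$

Thus a drawn vertex yields a saving, as in Proposition 3. The algorithm cannot afford to draw vertices with few private neighbours. The next lemma shows that such vertices force $I$ to be large.

For a branching node $z$, let $Q_0=P_z$, let $Q_1$ be the path passing through $z$, and let $Q_{i+1}$ be the path passing through the top of $Q_i$. Stop at $P_0$ or at $Q_{802}$, whichever comes first. Call $z$ *exposed* if all these paths are free. Call $z$ *poor* if $\varphi(z)\notin C$ and $|N_{\varphi(z)}(S)|<80$.

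**Lemma 5.** *If $B=\emptyset$, the sum of $h_z$ over the poor exposed nodes is at most $\Gamma I$, where $\Gamma=2^{1624}$.*

*Proof.* Put $\sigma=1/140$. The exposed nodes with $\iota(P_z)>\sigma h_z$ contribute at most $I/\sigma$. Let $Y$ be the set of the other poor exposed nodes. The proof has four steps. When $z\in Y$ is fixed we write $h=h_z$.

**1. Spines.** We claim that
$$(1-2\sigma)h\le D(z)\le2h.\tag{6}$$
The lower bound is Lemma 4-2 for $P_z$. For the upper bound, take a charged point $\xi\ne z$ of $P_z$. All its descendants lie within distance $h-|z\xi|$ of it. Lemma 4-3 gives $D(\xi)\le2(h-|z\xi|)$, and so $D(z)\le2h$.

The *spine* of $z$ is the upward path from $z$ that stops when its idle length reaches $\sigma h$, or at the top of $Q_{802}$ if this comes first. It does not reach the root, because the path from the root to $z$ has idle length at least $D(z)>\sigma h$. By Lemma 4-2 and (6), every point $u$ of the spine satisfies
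$$D(u)\ge|uz|+(1-4\sigma)h.\tag{7}$$

Let $M_z$ be the union of the spine and $P_z$, so that $\iota(M_z)\le2\sigma h$. A node $u$ of the spine is a *fork* of $z$ if some downward path from $u$ has length $h/5$, has idle length at most $4\sigma h$, and meets $M_z$ only at $u$.

**2. Every $z\in Y$ has at most 800 forks.** Let $v=\varphi(z)$. For a fork $u$, let $R$ be a path as in the definition, and let $R'$ be the downward path of length $h/5$ from $u$ along $M_z$.

By Lemma 4-2, $D$ takes on each of $R$ and $R'$ every value in $[D(u)-h/5+8\sigma h,\ D(u))$. The values taken at idle points of these two paths have measure at most $6\sigma h$. Say that $u$ is *live* at level $\tau$ if both $R\setminus\{u\}$ and $R'\setminus\{u\}$ contain a point charged at that level. The set of such levels has measure at least $2(h/5-14\sigma h)=h/5$.

By (7) and (4), every $\xi\in R\cup R'$ satisfies
$$D(\xi)-|z\xi|\ge(1-4\sigma-2/5)h\ge h/2\ge d_v/2.$$
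If $\xi$ is charged at level $\tau$, its nearest vertex of $S$ is therefore within distance $|z\xi|+D(\xi)\le\tau-d_v/2$ of $v$.

Let $a_0$ be the vertex of $S$ nearest to $v$, so that $c_{va_0}=D(z)$. Call a component of $G_\tau(S)$ *useful* if it avoids $a_0$ and has a vertex within distance $\tau-d_v/2$ of $v$. The paths $R$ of different forks are disjoint. If $f\ge1$ forks are live at level $\tau$, we thus have $f$ charged points outside $M_z$ and at least one on it. By Lemma 4-3 there are at least $f$ useful components.

Give each useful component a *witness*. If the component contains the vertex of $S$ in the cluster of $v$, this vertex is the witness. Otherwise the witness is its vertex nearest to $v$, which is a private neighbour of $v$. Since $z$ is poor, at most 80 vertices can be witnesses.

A component that is useful at level $\tau$ is connected to $a_0$ at level $\tau+D(z)$. Each vertex is therefore a witness on a set of levels of measure at most $D(z)\le2h$. Integrating over $\tau$, the number of forks is at most $80\cdot2h/(h/5)=800$.

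**3. Few spines overlap.** Call a node of the spine of $z$ *special for $z$* if it is $z$, a fork of $z$, or the top of one of $Q_1,\dots,Q_{802}$. There are at most $s=1603$ special nodes.

Let $z,z'\in Y$ have intersecting spines, with $h_{z'}\le2h_z$. Their lowest common ancestor $u$ lies on both spines. We claim that $u$ is special for $z$.

Suppose that $u$ is neither $z$ nor one of the listed tops. Then $M_z$ descends from $u$ along the continuing path, and $M_{z'}$ descends from $u$ along the other edge. The portion of $M_{z'}$ below $u$ has idle length at most $2\sigma h_{z'}\le4\sigma h_z$. By (6) for $z'$ and (7) for $z$, its length is
$$|uz'|+h_{z'}\ge\tfrac12\bigl(|uz'|+D(z')\bigr)\ge\tfrac12D(u)\ge h_z/5.$$
Hence $u$ is a fork of $z$, and the claim holds.

Divide $Y$ into classes according to the interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contains $h_z$. Let $Z$ be the set of nodes of one class whose spines contain a given point. The nodes of $Z$ and their pairwise lowest common ancestors form a rooted tree in which each node has at most two children. By the claim, all nodes on the path from its root to a leaf $z$ are special for $z$. Such a path has at most $s$ nodes, so $|Z|\le2^s$.

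Now fix $z\in Y$, and consider the nodes $z'\in Y$ with $h_{z'}\le h_z$ whose spines meet that of $z$. Each of these spines contains a node that is special for $z$. There are thus at most $s2^s$ such nodes in each class, and the sum of their values $h_{z'}$ is at most $3s2^sh_z$.

Scan $Y$ by nonincreasing $h_z$, and keep a node if its spine avoids those of the nodes already kept. The resulting set $Y^*$ has pairwise disjoint spines, and
$$\sum_{z\in Y}h_z\le3s2^s\sum_{z\in Y^*}h_z.\tag{8}$$

**4. Disjoint spines yield idle length.** Let $z\in Y^*$. There are two cases.

4.1. The spine has idle length $\sigma h_z$. It lies on free paths because $z$ is exposed. The spines are disjoint, so the values $\sigma h_z$ of these nodes add up to at most $I$.

4.2. Otherwise the spine ends at the top of $Q_{802}$. By Step 2, the top $u$ of some $Q_i$ with $1\le i\le801$ is not a fork. The portion of $Q_{i+1}$ below $u$ meets $M_z$ only at $u$, and has length at least $|Q_i|\ge h_z$. Since $u$ is not a fork, $\iota(Q_{i+1})>4\sigma h_z$. The path $Q_{i+1}$ is free and its top is on the spine of $z$, so different nodes of $Y^*$ give different paths. The values $\sigma h_z$ of these nodes also add up to at most $I$.

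With (8), the sum in the statement is at most $(1+6s2^s)I/\sigma\le2^{1624}I$. □

## 4 Approximation algorithm

We may assume that $\rho\le n$ and $\varepsilon\le1$. Note that $\rho_0=8\Gamma$, and put
$$p=\frac1{\max\{\rho,\rho_0\}},\qquad\theta=\frac{\varepsilon}{6\rho n},\qquad\eta=\frac{\theta}{(n+5)^2},\qquad N=\Bigl\lceil\frac6{\eta\theta}\Bigr\rceil,\qquad J=\Bigl\lceil\frac{6n}\varepsilon\Bigr\rceil.$$

### 4.1 Summary of the algorithm

The following steps are run for every choice of a root $r$ and a radius in $\{c_{rv}:v\in V\}$. The output is the cheapest tree found.

**Step 1** *(Initialization).* Delete the other vertices of the cluster of $r$, and all vertices farther from $r$ than the radius. Abandon this choice if a cluster becomes empty. Give each vertex a *load* $\ell_v=0$.

**Step 2** *(Start of a phase).* Let $C$ consist of a vertex of least load in each cluster. Set $\zeta_v=1$ for all $v$. Perform $N$ *rounds*, each consisting of Steps 3 to 5, and then go to Step 6.

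**Step 3** *(Sampling).* Put $q_v=p\min\{\zeta_v,1\}$. Independently in each cluster, draw at most one vertex, $v$ being drawn with probability $q_v$. This is possible since $\rho p\le1$. Let $S$ contain the drawn vertex of each cluster, or its default if none is drawn. Record a minimum spanning tree on $S$.

**Step 4** *(Shares).* Choose a uniformly random order $\prec$ and toss a fair coin. On heads let $B=\emptyset$, and on tails let $B=\{v\in S:\zeta_v<1\}$. Compute the shares $\alpha$.

**Step 5** *(Update).* For every $v$ with $d_v>0$, let $S^v$ be obtained from $S$ by selecting $v$ in its cluster. Let $d_v\gamma_v$ be the share that Step 4 would give to $v$ for $S^v$, with the same order and coin. Then replace, for all these vertices simultaneously, $\zeta_v$ by $\max\{0,\zeta_v-\eta\gamma_v\}$.

**Step 6** *(End of a phase).* For every $t\in C$, add to $\ell_t$ the average of $\alpha_t$ over the $N$ rounds. Return to Step 2 until $J$ phases are completed.

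Defaults keep $\zeta_t=1$, so $B\subseteq S\setminus C$ as required. The running time is polynomial in the input size and $1/\varepsilon$.

### 4.2 Analysis of a phase

Fix a phase and condition on the earlier ones. The symbols $\mathbb E$ and $\Pr$ refer to the random choices of the phase and to a round chosen uniformly among its $N$ rounds.

**Lemma 6.** *If $d_v>0$, then $|\mathbb E[q_v\gamma_v]|\le p\theta$ and $\mathbb E[(p-q_v)\gamma_v]\ge-p\theta$. Moreover, $|\mathbb E\alpha_v|\le\theta\Delta$ for every $v\notin C$.*

*Proof.* By Lemma 3-3, $|\gamma_v|\le n+5$, and $\gamma_v\ge0$ whenever $\zeta_v\ge1$. Hence $\zeta_v$ stays in $[0,2]$.

Let $F(\zeta)=\int_0^\zeta\min\{t,1\}\,dt$ for $\zeta\ge0$, and $F(\zeta)=0$ for $\zeta<0$. Its derivative is 1-Lipschitz. One update therefore changes $F(\zeta_v)$ by $-\eta\gamma_vq_v/p$, up to an error of at most $\eta^2(n+5)^2/2=\eta\theta/2$. Summing over the rounds, the average of $\gamma_vq_v/p$ has absolute value at most
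$$\frac2{\eta N}+\frac\theta2\le\frac{5\theta}6.$$
Also, $\eta\gamma_v$ is at least the old value of $\zeta_v$ minus the new one. The average of $\gamma_v$ is thus at least $-1/(\eta N)\ge-\theta/6$. The first two inequalities follow.

Let $v\notin C$. If $d_v=0$, then $\alpha_v=0$ by Lemma 3. Otherwise $\alpha_v$ equals $d_v\gamma_v$ when $v$ is drawn, and zero when it is not. Given the earlier rounds, $\gamma_v$ is independent of the draw in the cluster of $v$. Hence $\mathbb E\alpha_v=d_v\,\mathbb E[q_v\gamma_v]$. □

**Proposition 4 (Cost sharing).** *In every phase,*
$$\mathbb E\operatorname{mst}(S)\le\mathbb E\,\alpha(C)+n\theta\Delta,\tag{9}$$
*and every tree $T$ on undeleted vertices that contains $r$ satisfies*
$$\mathbb E\,\alpha(C\cap V(T))\le(2-p+\theta)\,c(T)+n\theta\Delta.\tag{10}$$

*Proof.* Inequality (9) follows from Lemmas 3-1 and 6.

For (10), repeatedly delete the leaves of $T$ that are not defaults. If only $r$ remains, there is nothing to prove, since $\alpha_r=0$ by (3) and Lemma 2-2. Otherwise construct $\mathcal T$ and its paths as in Section 3. They are the same in all rounds of the phase.

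Let $z$ be a branching node, $v=\varphi(z)$, and $b_z=1-q_v/p\in[0,1]$. We claim that
$$\Pr[z\text{ is poor and exposed}]\ge\tfrac14\mathbb Eb_z-\theta.\tag{11}$$
This is clear if $d_v=0$, since then $b_z=0$. Let $d_v>0$.

Condition on the earlier rounds and on the draws of the current round, and suppose that $b_z>0$. Then $\zeta_v<1$. In the computation of $\gamma_v$, the vertex $v$ belongs to $B$ with probability $1/2$. Independently of the coin, it precedes each private neighbour with probability $1/2$. By Lemma 3-3, the conditional expectation of $\gamma_v$ is at most
$$5-\tfrac18|N_v(S)|\le10\cdot\mathbf 1[z\text{ is poor}]-5.$$
Multiplying by $b_z$ and applying Lemma 6, we obtain
$$\mathbb E\bigl[b_z\mathbf 1[z\text{ is poor}]\bigr]\ge\tfrac12\mathbb Eb_z-\theta.$$
The node $z$ fails to be exposed only if one of at most 803 fixed vertices is drawn. Given the earlier rounds, which determine $b_z$, this has probability at most $803p\le1/4$. Since $b_z\le1$, inequality (11) follows.

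The coin is independent of the draws, and Lemma 5 applies on heads. By (11) and $p\le1/(8\Gamma)$,
$$\mathbb EI\ge\frac1{2\Gamma}\sum_zh_z\Bigl(\tfrac14\mathbb Eb_z-\theta\Bigr)\ge p\sum_zh_z\,\mathbb Eb_z-\theta L.$$
The vertex $\varphi(z)$ is drawn with probability $p(1-\mathbb Eb_z)$. Taking expectations in (5), and using (4) and $p\le1/2$, gives
$$\mathbb E\,\alpha(X)\le2L-p|P_0|-p\sum_zh_z(1-\mathbb Eb_z)-p\sum_zh_z\,\mathbb Eb_z+\theta L=(2-p+\theta)L.$$
Let $L$ tend to the cost of the pruned tree, and remove the shares of $X\setminus C$ by Lemma 6. This proves (10). □

### 4.3 Worst-case ratio

**Proposition 5.** *Part 1 of Theorem 1 holds.*

*Proof.* Let $T^*$ be an optimal tree, with vertex set $S^*$. Consider a run in which $r\in S^*$ and the radius is $\max_{v\in S^*}c_{rv}$. Step 1 preserves $S^*$, and $\Delta\le\mathrm{OPT}$.

Each phase increases only a least load in each cluster, by an amount in $[0,3\Delta]$. Two loads in the same cluster thus never differ by more than $3\Delta$. At the end,
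$$\ell(V)\le\rho\,\ell(S^*)+3n\Delta.$$
By (10) for $T^*$, the expectation of $\ell(S^*)$ is at most $J\bigl((2-p+\theta)\,\mathrm{OPT}+n\theta\Delta\bigr)$. By (9), the expected average cost of the recorded trees is at most the expectation of $\ell(V)/J$, plus $n\theta\Delta$. The output therefore has expected cost at most
$$\rho(2-p+\theta)\,\mathrm{OPT}+(\rho+1)n\theta\Delta+\frac{3n\Delta}J\le(2\rho-\rho p+\varepsilon)\,\mathrm{OPT}.$$
Finally, $\rho p=\min\{1,\rho/\rho_0\}$. □

## 5 Conclusion

Under the UGC and NP $\not\subseteq$ BPP, the approximation threshold of the metric GMSTP with clusters of at most $\rho$ vertices is $2\rho-1$ for all $\rho\ge\rho_0$. The same value holds for every $\rho\ge2$ when the costs are induced by a spanning tree.

The hardness result applies to estimating the optimal value. Under the UGC and P $\ne$ NP, no polynomially separable family of valid inequalities can therefore bring the integrality gap of (1) below $2\rho-1$. The accuracy observed in [5] does not extend to the worst case.

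Two questions remain open. The first is whether ratio $2\rho-1+\varepsilon$ is attainable in general metrics for small $\rho$, beginning with $3+\varepsilon$ for clusters of two vertices. The second is whether the integrality gap of (1) equals $2\rho-1$.
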